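# A symmetric primal-dual algorithm for sparse semidefinite programming with arithmetic complexity $n^{33/8+o(1)}\log(1/\epsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a semidefinite program with matrices of order $n$ and $m\ge n^{9/8}$ linearly independent constraints that together have $O(n^2)$ nonzero entries. We show that, from a well-centered starting point, the duality gap can be reduced by a factor $\epsilon$ in $mn^{17/8+o(1)}\log(1/\epsilon)$ operations of exact real arithmetic. For $m=\Theta(n^2)$ this lowers the exponent of $n$ from $9/2$ to $33/8$, which is below the best known exponent for inverting one $m\times m$ matrix. The bound applies to the Lovász theta function and to sum-of-squares relaxations on the hypercube. It rests on a choice of targets in the v-space for which $O(\log(1/\epsilon))$ Nesterov-Todd steps suffice in every dimension. Each target is obtained from $O(n\log n)$ systems with the same Newton matrix, and a randomized block Krylov method solves these without forming that matrix. We make no claim about bit complexity.

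**Key words:** Semidefinite programming; v-space; Target following; Block Krylov method; Arithmetic complexity.

## 1. Introduction

Many important semidefinite programs (SDPs) have a large number of very simple constraints. For matrices of order $n$, the Lovász theta function [17] of a dense graph has $m=\Theta(n^2)$ constraints, almost all of which fix a single entry. Sum-of-squares relaxations of fixed degree also have $\Theta(n^2)$ constraints, with $O(n^2)$ nonzero entries in total. The $m\times m$ Newton matrix of an interior point method is nevertheless dense, and the classical algorithms [18, 24] factor $O(\sqrt n\log(1/\epsilon))$ such matrices.

Faster algorithms have been found in recent years. In this introduction we omit factors $n^{o(1)}$ and logarithms of the accuracy, and we write $\omega$ for the exponent of matrix multiplication, now known to be at most $9/4$ [19].

- The cutting plane method of Lee, Sidford and Wong [16] takes $m(\tau+m^2+n^\omega)$ operations if the data have $\tau$ nonzeros.
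- Jiang et al. [12] obtained $\sqrt n(mn^2+m^\omega+n^\omega)$ with an interior point method.
- Huang et al. [10] obtained $\sqrt n(m^2+n^4)+m^\omega+n^{2\omega}$.
- Song and Zhang [22] reached $n^2m^{5/4}$ for $n\le m\le n^{3/2}$, and $mn^{5/2}$ for $n\le m\le n^2$. They have better bounds for sparse data when $m=\Theta(n)$.

For $m=\Theta(n^2)$, no earlier bound known to us is below $n^{9/2}$, even for sparse data. There are two separate obstacles. Inverting one Newton matrix costs $m^{9/4}=n^{9/2}$. Multiplying a vector by a stored inverse in each of $\sqrt n$ iterations also costs $n^{9/2}$.

In this paper we remove both obstacles. We assume linearly independent constraints and a well-centered starting point, and we count exact operations on real numbers, as is done in [22]. For $m\ge n$, we solve the SDP in $m(\tau+n^\omega)$ operations. This is the standard bound for solving a *single* Newton system by conjugate gradients. For $m\ge n^{9/8}$, rectangular matrix multiplication improves it to
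$$m(\tau+n^{17/8}).$$
If $\tau=O(n^2)$, this is at most $n^{33/8}$, and it is less than $m^{9/4}$ once $m$ exceeds $n^{17/10}$. In terms of the number $N=\Theta(n^2)$ of primal variables, the cost falls from $N^{2+1/4}$ to $N^{2+1/16}$. For the theta function and for sum-of-squares relaxations on the hypercube, the starting point is explicit. In general it can be replaced by a bound on the trace of an optimal solution, if we accept approximate feasibility.

Our point of departure is the v-space of Kojima et al. [14], in the form given to it for SDP by Sturm and Zhang [24]. They observed that every symmetric matrix can serve as the target of a Newton step, and they analyzed targets on the central path. We construct targets that are averages of matrix hyperbolic cosines. Half of the Newton step towards such a target is always feasible, and $O(\log(1/\epsilon))$ of these steps suffice, with an absolute constant. The analysis is symmetric under duality and uses no barrier function.

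Finding one target requires $O(n\log n)$ linear systems, so we solve more systems than a short step method does. However, they all have the same matrix. A block Krylov representation of its inverse costs about $m$ matrix-vector products to set up. After that, $n$ right hand sides can be handled one after another at about the same total cost.

Several ingredients come from earlier work. Target following for linear programming is due to Jansen et al. [11], and Gondzio [9] improves a target by repeated solves with one factorization. Permenter [21] parametrizes pairs with $XZ=\mu I$ by the exponential map. Our inner iteration resembles Spingarn's method of partial inverses [23], and we analyze it in the manner of matrix multiplicative weights [2]. Its potential function is the quantity by which Song and Zhang [22] measure the movement of the slack over a group of iterations. The Krylov representation is that of Eberly et al. [5, 6]. Such representations were used to beat matrix multiplication time for sparse linear systems by Peng and Vempala [20], and for sparse $p$-norm regression by Ghadiri, Peng and Vempala [7].

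Section 2 recalls the symmetric transformation and defines our neighborhood. The target is constructed in Section 3. Section 4 contains the estimates for one step and the linear algebra. In Section 5 we state the algorithm, bound its complexity and give applications. Section 6 discusses what remains open.

**Notation and terminology.** We write $\mathcal S$ for the real symmetric matrices of order $n$, with inner product $X\bullet Y=\operatorname{tr}XY$ and semidefinite order $\succeq$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. An *operation* is an exact arithmetic operation, comparison or square root of real numbers, or a draw of a uniform random number. The symbol $\tilde O$ hides powers of $\log n$.

From now on, $\omega\in(2,3]$ is any number such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Inverses and Cholesky factors then have the same cost. A bound containing $n^{o(1)}$ means that it holds with $O(n^\zeta)$ in place of this factor, for every fixed $\zeta>0$.

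## 2. Semidefinite programming and a wide neighborhood

Let $A_1,\dots,A_m\in\mathcal S$ be linearly independent, so that $m\le n^2$. Put $\mathbf AX=(A_i\bullet X)_{i=1}^m$ and $\mathbf A^*y=\sum_iy_iA_i$. We consider
$$(P)\quad\min\{C\bullet X\mid \mathbf AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^{\mathrm T}y\mid Z=C-\mathbf A^*y\succeq0\}.$$
A feasible pair $(X,Z)$ has duality gap $X\bullet Z$.

We suppose that each of $\mathbf A$ and $\mathbf A^*$ can be evaluated with $O(\tau)$ operations and a bounded number of multiplications by fixed matrices of order $n$. The total number of nonzeros in $A_1,\dots,A_m$ is always a valid choice of $\tau$.

For $X,Z\succ0$ there is an invertible matrix $L$ with
$$L^{-1}XL^{-\mathrm T}=L^{\mathrm T}ZL=:V,$$
see [24, Lemma 2.1]. It is called a *symmetric primal-dual transformation*. The matrix $V^2$ is similar to $XZ$. Hence the eigenvalues of $V$ do not depend on the choice of $L$, and $X\bullet Z=\|V\|_F^2$.

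Let $\mathcal A(L)$ be the span of the matrices $L^{\mathrm T}A_iL$. After the transformation, dual directions lie in $\mathcal A(L)$ and primal directions lie in its orthogonal complement. We denote the orthogonal projections onto these two spaces by $\Pi$ and $\Pi^\perp$. With $D=LL^{\mathrm T}$, the *Newton matrix* $H\succ0$ is defined by
$$Hy=\mathbf A\big(D(\mathbf A^*y)D\big).\tag{1}$$
One projection amounts to one system with this matrix:
$$\Pi W=L^{\mathrm T}(\mathbf A^*y)L,\qquad\text{where } Hy=\mathbf A(LWL^{\mathrm T}).\tag{2}$$

For a radius $1\le\beta\le\sqrt n$, define
$$\mathcal W(\beta):=\{V\in\mathcal S\mid V\succeq\tfrac12I,\ \|V-I\|_F\le\beta\}.$$
Our iterates will satisfy $V/\lambda\in\mathcal W(\beta)$ for a decreasing parameter $\lambda>0$. This implies
$$n\lambda^2/4\le X\bullet Z\le4n\lambda^2.\tag{3}$$

**Definition 2.1.** *A strictly feasible pair is well-centered with parameter $\lambda$ if $\|V^2-\lambda^2I\|_F\le\lambda^2/2$.*

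For $\lambda^2=X\bullet Z/n$, this is the starting condition of the algorithms in [24]. Since $|v-1|\le|v^2-1|$ for $v>0$, a well-centered pair satisfies
$$V/\lambda\succeq I/\sqrt2,\qquad\|V/\lambda-I\|_F\le\tfrac12.\tag{4}$$

## 3. The target and its Newton direction

In this section and the next we normalize $\lambda=1$ and fix $V\in\mathcal W(\beta)$.

Along a transformed direction $(D_X,D_Z)$, the matrix $V$ moves with initial velocity $(D_X+D_Z)/2$; this follows from equation (10) of [24]. The Newton direction towards a target $T\in\mathcal S$ for $V$ is therefore
$$D_X=2\Pi^\perp(T-V),\qquad D_Z=2\Pi(T-V).\tag{5}$$
For $T=I$, this direction can have eigenvalues of order $-\beta$, and then only a short step is feasible. We look for a target that avoids this.

Every pair $(Y,Y^{-1})$ with $Y\succ0$ is perfectly centered. Its violation of the transformed linear constraints is measured by
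$$F(Y):=\Pi(Y-V)-\Pi^\perp(Y^{-1}-V)=\Pi(Y+Y^{-1}-2V)-(Y^{-1}-V).$$
We move the logarithm of $Y$ against this residual. Let
$$h:=\frac1{5\beta^2},\qquad J:=\lceil40\beta^2\ln(4\beta^2)\rceil,$$
and, starting from $U_0=0$, compute
$$Y_j=\exp(U_j),\qquad U_{j+1}=U_j-hF(Y_j),\qquad j=0,\dots,J-1.\tag{6}$$
Each step uses one projection. Now put
$$\bar X:=\frac1J\sum_{j<J}Y_j,\qquad\bar Z:=\frac1J\sum_{j<J}Y_j^{-1},\qquad E:=\frac{U_J}{hJ}.$$
Our target is
$$T:=\frac{\bar X+\bar Z}2=\frac1J\sum_{j<J}\cosh U_j.\tag{7}$$

Summing (6) gives $E=-\Pi(\bar X-V)+\Pi^\perp(\bar Z-V)$. Consequently $\bar X+E-V=\Pi^\perp(\bar X+\bar Z-2V)$ and $\bar Z-E-V=\Pi(\bar X+\bar Z-2V)$. The direction (5) thus satisfies
$$V+D_X=\bar X+E,\qquad V+D_Z=\bar Z-E.\tag{8}$$
We do not need the sequence $U_j$ to converge. If it stays bounded, then $E$ is small, and (8) says that the full step ends near an average of perfectly centered pairs.

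## 4. Technical results

The first three lemmas analyze one step. They use only that $V\in\mathcal W(\beta)$ and that $\Pi$ is an orthogonal projection.

**Lemma 4.1.** *For every $Y\succ0$,*
$$(Y-Y^{-1})\bullet F(Y)=\|F(Y)\|_F^2+V\bullet(Y+Y^{-1}-2I)-\|V-I\|_F^2.$$

**Proof:**
Let $R=Y-V$ and $S=Y^{-1}-V$. Then
$$(R-S)\bullet(\Pi R-\Pi^\perp S)=\|\Pi R\|_F^2+\|\Pi^\perp S\|_F^2-R\bullet S=\|F(Y)\|_F^2-R\bullet S.$$
Moreover,
$$R\bullet S=n-V\bullet(Y+Y^{-1})+\|V\|_F^2=\|V-I\|_F^2-V\bullet(Y+Y^{-1}-2I).$$
□

**Lemma 4.2.** *The iteration (6) yields*
$$\|E\|\le\frac18,\qquad\|E\|_F^2\le\frac{\beta^2}{60},\qquad V\bullet(T-I)\le\frac{\beta^2}2.$$

**Proof:**
Let $\psi_j=\operatorname{tr}(e^{U_j}+e^{-U_j}-2I)$. This is the trace of a positive semidefinite matrix, and $\psi_0=0$. We prove by induction that $\psi_j\le2\beta^2$.

Assume this for some $j<J$, and write $Y=Y_j$ and $F=F(Y_j)$. Then
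$$\|Y+Y^{-1}\|\le2+\psi_j\le4\beta^2.\tag{9}$$
The scalar identity $(y-1)^2+(y^{-1}-1)^2=(y+y^{-1})(y+y^{-1}-2)$ gives
$$\|Y-I\|_F^2+\|Y^{-1}-I\|_F^2\le8\beta^4.$$
By the triangle inequality,
$$\|F\|_F\le\big(\|Y-V\|_F^2+\|Y^{-1}-V\|_F^2\big)^{1/2}\le\sqrt8\,\beta^2+\sqrt2\,\beta\le3\sqrt2\,\beta^2.$$
Hence $h\|F\|\le1$, so that $e^{\pm hF}\preceq I\pm hF+h^2F^2$.

The Golden-Thompson inequality [3] states that $\operatorname{tr}e^{R+S}\le\operatorname{tr}(e^Re^S)$ for $R,S\in\mathcal S$. Applying it to both exponentials in $\psi_{j+1}$, we get
$$\psi_{j+1}\le\psi_j-h(Y-Y^{-1})\bullet F+h^2(Y+Y^{-1})\bullet F^2.$$
By (9), the last term is at most $h\|F\|_F^2$. Lemma 4.1 now gives
$$\psi_{j+1}\le\psi_j-h\,V\bullet(Y_j+Y_j^{-1}-2I)+h\beta^2.\tag{10}$$
Since $V\succeq I/2$, it follows that $\psi_{j+1}\le(1-h/2)\psi_j+h\beta^2\le2\beta^2$. This completes the induction.

For real $u$ we have $e^{|u|}\le e^u+e^{-u}$ and $u^2\le e^u+e^{-u}-2$. Therefore
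$$\|U_j\|\le\ln(4\beta^2),\qquad\|U_j\|_F^2\le2\beta^2\qquad(0\le j\le J).\tag{11}$$
The two bounds on $E$ follow from $hJ\ge8\ln(4\beta^2)>11$. Finally, summing (10) over $j$ gives
$$0\le\psi_J\le hJ\big(\beta^2-2V\bullet(T-I)\big).$$
□

**Lemma 4.3.** *Let $(D_X,D_Z)$ be given by (5) and (7). Then $X_+=V+\frac12D_X$ and $Z_+=V+\frac12D_Z$ are positive definite. Their symmetrically transformed solution $V_+$ satisfies*
$$V_+\succeq\frac{11}{16}I,\qquad\|V_+-I\|_F\le\frac34\beta.$$

**Proof:**
By (8),
$$X_+=\tfrac12(V+E+\bar X),\qquad Z_+=\tfrac12(V-E+\bar Z).\tag{12}$$
Lemma 4.2 gives $V\pm E\succeq\frac38I$, so both matrices are positive definite. Let $L_+$ be a symmetric transformation for them. Then
$$2V_+=L_+^{-1}X_+L_+^{-\mathrm T}+L_+^{\mathrm T}Z_+L_+.\tag{13}$$
For every $Y\succ0$ we have
$$L_+^{-1}YL_+^{-\mathrm T}+L_+^{\mathrm T}Y^{-1}L_+\succeq2I,\tag{14}$$
because the two terms are inverses of each other. We insert (12) in (13) and use (14) for $Y=I$ and for each $Y=Y_j$. This gives $2V_+\succeq(\frac38+1)I$, which is the first claim.

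For the second claim we bound $\|V_+\|_F^2$ from above and $\operatorname{tr}V_+$ from below. From $D_X\perp D_Z$ and Lemma 4.2,
$$\|V_+\|_F^2=X_+\bullet Z_+=V\bullet T\le\operatorname{tr}V+\beta^2/2.\tag{15}$$

Let $D_+=L_+L_+^{\mathrm T}$. Taking the trace in (13), and using (14) for each $Y_j$, we find
$$4\operatorname{tr}V_+\ge2n+V\bullet(D_++D_+^{-1})+E\bullet(D_+^{-1}-D_+).$$
Since $D_++D_+^{-1}\succeq2I$ and $V\succeq I/2$,
$$V\bullet(D_++D_+^{-1})\ge2\operatorname{tr}V+\tfrac12\operatorname{tr}(D_++D_+^{-1}-2I).$$
Take an orthonormal eigenbasis of $D_+$ with eigenvalues $d_i$, and let $e_i$ be the diagonal entries of $E$ in that basis. Then $|e_i|\le1/8$, and
$$(\tfrac12+e_i)d_i^{-1}+(\tfrac12-e_i)d_i-1\ge\sqrt{1-4e_i^2}-1\ge-4e_i^2.$$
Summing over $i$ and combining the last three displays, we obtain
$$2\operatorname{tr}V_+\ge n+\operatorname{tr}V-2\|E\|_F^2.\tag{16}$$
From (15) and (16),
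$$\|V_+-I\|_F^2\le\frac{\beta^2}2+2\|E\|_F^2\le\frac8{15}\beta^2<\frac9{16}\beta^2.$$
□

We turn to the solution of many systems with one positive definite matrix $H$. Choose a block size $s$ and let $\ell=\lceil m/s\rceil$. After bordering $H$ with an identity block, we may suppose that its order is $m'=s\ell$. For $\xi>0$, define
$$\Gamma=\operatorname{diag}(\xi I_s,\xi^2I_s,\dots,\xi^\ell I_s),\qquad\hat H=\Gamma H\Gamma,\qquad G=[I_s\ \cdots\ I_s]^{\mathrm T},$$
and the square matrix
$$K=[G,\ \hat HG,\ \dots,\ \hat H^{\ell-1}G].$$
The next two lemmas adapt results of Eberly et al. [5, 6]. We include proofs for the positive definite case.

**Lemma 4.4.** *The matrix $K$ is nonsingular for all but finitely many $\xi$.*

**Proof:**
Since $\det K$ is a polynomial in $\xi$, it suffices to consider $\xi\to\infty$. Choose $c_1,c_2>0$ with $c_1I\preceq H\preceq c_2I$. Then $c_1\Gamma^2\preceq\hat H\preceq c_2\Gamma^2$. The ordered eigenvalues of $\hat H$ therefore form $\ell$ groups of size $s$, and group $i$ lies in $[c_1\xi^{2i},c_2\xi^{2i}]$.

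Let $\Theta_i$ be the diagonal matrix of the eigenvalues in group $i$, and let $Q_i$ hold corresponding orthonormal eigenvectors. Split a column $q$ of $Q_i$ into blocks $q_1,\dots,q_\ell$ of length $s$. Then
$$c_1\xi^{2j}\|q_j\|^2\le q^{\mathrm T}\hat Hq\le c_2\xi^{2i},\qquad c_2^{-1}\xi^{-2j}\|q_j\|^2\le q^{\mathrm T}\hat H^{-1}q\le c_1^{-1}\xi^{-2i}.$$
Thus $q_j=O(1/\xi)$ for $j\ne i$, and all singular values of $Q_i^{\mathrm T}G$ tend to one.

Block $(i,j)$ of $[Q_1,\dots,Q_\ell]^{\mathrm T}K$ is $\Theta_i^{j-1}Q_i^{\mathrm T}G$. Multiply block row $i$ by $\xi^{2i-i^2}$ and block column $j$ by $\xi^{-j^2}$. The block becomes
$$\xi^{-(i-j)^2}(\xi^{-2i}\Theta_i)^{j-1}Q_i^{\mathrm T}G.$$
The off-diagonal blocks tend to zero, and the diagonal blocks have bounded inverses. Hence $K$ is nonsingular for large $\xi$.
□

We use the following known fact. Let $M$ be a nonsingular block Hankel matrix with $\ell\times\ell$ blocks of order $s$. From its $2\ell-1$ defining blocks one can compute, in $\tilde O(s^\omega\ell)$ operations, a representation
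$$M^{-1}=M_1M_2-M_3M_4\tag{17}$$
in which each factor is block Hankel or block Toeplitz. The formula is due to Labahn, Choi and Cabay [15]. Its computation by the algorithm of Giorgi, Jeannerod and Villard [8] is described in [5, 6]. The product of one factor with a vector consists of $s^2$ products of polynomials of degree $O(\ell)$, and so takes $\tilde O(s^2\ell)$ operations.

**Lemma 4.5.** *Draw $\xi$ uniformly from $(1,2)$. With probability one, after a preparation consisting of*

- *$2\ell-1$ products of $H$ with an $m'\times s$ matrix, and $\tilde O(m'^2+s^{\omega-1}m')$ further operations,*

*any system $Hy=r$ can be solved exactly with*

- *$O(\ell)$ products of $H$ with a vector, and $\tilde O((s+\ell)m')$ further operations.*

**Proof:**
By Lemma 4.4, $K$ is nonsingular with probability one. Then $M=K^{\mathrm T}\hat HK$ is positive definite. It is block Hankel, since its block $(i,j)$ is $G^{\mathrm T}\hat H^{i+j-1}G$. We compute $\hat H^pG$ successively for $p=1,\dots,2\ell-1$. Multiplying one of these matrices by $\Gamma$ or $G^{\mathrm T}$ takes $O(sm')$ operations, which makes $O(m'^2)$ in all. We then compute (17).

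To solve a system, we use
$$H^{-1}=\Gamma KM^{-1}K^{\mathrm T}\Gamma.$$
A product with $K^{\mathrm T}$ is obtained by applying $\hat H$ repeatedly to one vector. A product with $K$ is obtained by Horner's rule. Each takes $\ell-1$ products with $H$ and $O(\ell m')$ further operations. The product with $M^{-1}$ takes $\tilde O(sm')$ operations.
□

## 5. The target-following algorithm and its complexity

We state the algorithm for a general radius $\beta$. Different choices of $\beta$ will suit different values of $m$.

**Algorithm 1.**

*Data:* $\beta\in[1,\sqrt n]$, a well-centered pair $(X^{(0)},Z^{(0)})$ with parameter $\lambda^{(0)}$, and $0<\epsilon\le X^{(0)}\bullet Z^{(0)}$.

**Step 0** Set $k=0$ and $\eta=\beta/(8\sqrt n)$.

**Step 1** Stop if $X^{(k)}\bullet Z^{(k)}\le\epsilon$.

**Step 2** Find a symmetric transformation $L$ for $(X^{(k)},Z^{(k)})$, and put $V=L^{\mathrm T}Z^{(k)}L/\lambda^{(k)}$.

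**Step 3** Compute $T$ from (6) and (7), and $(D_X,D_Z)$ from (5).

**Step 4** Put
$$X^{(k+1)}=X^{(k)}+\tfrac12\lambda^{(k)}LD_XL^{\mathrm T},\qquad Z^{(k+1)}=Z^{(k)}+\tfrac12\lambda^{(k)}L^{-\mathrm T}D_ZL^{-1}.$$

**Step 5** Put $\lambda^{(k+1)}=\lambda^{(k)}/(1+\eta)$, increase $k$ by one and go to Step 1.

The update of the dual multiplier is read off from (2). We write
$$\Lambda:=\ln\frac{16\,X^{(0)}\bullet Z^{(0)}}\epsilon.$$

**Theorem 5.1.** *All iterates of Algorithm 1 are strictly feasible, and it stops after at most $\lceil5\sqrt n\,\Lambda/\beta\rceil$ main iterations. Each main iteration solves $J+1=O(\beta^2\log2\beta)$ systems with one and the same Newton matrix.*

**Proof:**
By (4), the first matrix $V$ in Step 2 lies in $\mathcal W(\beta)$. Suppose that the current one does. Step 4 preserves the linear constraints, and by Lemma 4.3 it preserves positive definiteness. The next matrix $V$ has the eigenvalues of $(1+\eta)V_+$. These are at least $11/16$. Since $\eta\le1/8$,
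$$\|(1+\eta)V_+-I\|_F\le\frac98\cdot\frac34\beta+\eta\sqrt n=\frac{31}{32}\beta.\tag{18}$$
Hence $V\in\mathcal W(\beta)$ in all iterations. By (3),
$$X^{(k)}\bullet Z^{(k)}\le16(1+\eta)^{-2k}X^{(0)}\bullet Z^{(0)}.$$
The iteration bound follows from $\ln(1+\eta)\ge8\eta/9$.
□

For $\beta=1$ we recover the iteration bound of [24], with a bounded number of systems per iteration. For $\beta=\sqrt n$ there are at most $\lceil5\Lambda\rceil$ iterations.

Steps 2 and 3 involve a matrix square root and matrix exponentials, which our operations cannot produce exactly. The margin in (18) allows us to approximate them.

**Lemma 5.1.** *Algorithm 1 can be implemented so that Theorem 5.1 remains valid and each main iteration takes $\tilde O(\beta^2(\tau+n^\omega))$ operations, apart from solving its Newton systems.*

**Proof:**
Let $\delta=10^{-4}/n$. We maintain the following property of the exact normalized matrix $V$ of the current pair:
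$$V\succeq\tfrac23I,\qquad\|V-I\|_F\le0.98\beta.\tag{19}$$
It holds initially by (4). As before, we normalize $\lambda=1$.

*The transformation.* Factor $Z=R^{\mathrm T}R$ and put $S=RXR^{\mathrm T}$. The eigenvalues of $S$ lie in $[1/4,4n]$. The iteration $W\leftarrow(W+SW^{-1})/2$, started at $I$, acts on each eigenvalue as Newton's method for the square root. After $O(\log n)$ steps it gives $W\succ0$ with $(1-\delta)W^2\preceq S\preceq(1+\delta)W^2$.

Factor $W=BB^{\mathrm T}$ and let $L=R^{-1}B$. This is an exact symmetric transformation for $(X',Z)$, where $X'=R^{-1}W^2R^{-\mathrm T}$. The transformed solution is $V'=B^{\mathrm T}B$. We have
$$(1-\delta)X'\preceq X\preceq(1+\delta)X'.$$
The ordered eigenvalues of $V'$ therefore differ from those of $V$ by a relative amount of at most $\delta$. As $\|V\|_F\le2\sqrt n$, we get $V'\succeq I/2$ and $\|V'-I\|_F\le0.99\beta$. We carry out Step 3 with $V'$.

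*The exponentials.* Take for $Y_j$ a Taylor polynomial of $e^{U_j}$, and invert it exactly. By (11), degree $O(\log n)$ suffices to ensure that $Y_j\succ0$ and $\|Y_j^{\pm1}-e^{\pm U_j}\|_F\le\delta$. Equation (8) and Lemma 4.1 remain exact.

In the proof of Lemma 4.2, we keep the exact exponentials in the definition of $\psi_j$. The bound $\|F\|_F\le5\beta^2$ still holds. Replacing $e^{\pm U_j}$ by $Y_j^{\pm1}$ changes $(Y-Y^{-1})\bullet F$ by at most $10\delta\beta^2$, and $V'\bullet(Y+Y^{-1}-2I)$ by at most $4\delta\sqrt n$. The sum of these errors is less than the unused margin $\beta^2-\|V'-I\|_F^2\ge0.019\beta^2$. Hence (10), the induction and (11) remain valid, and Lemmas 4.2 and 4.3 hold for $(X',Z)$.

*The step.* We add the resulting direction to $(X,Z)$. This preserves the linear constraints exactly. Let $X_+$ and $X'_+$ be the untransformed results of the step from $X$ and from $X'$. By (12) and $E\succeq-V'/4$, we have $X'_+\succeq\frac38X'$. Since $X_+-X'_+=X-X'$,
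$$(1-3\delta)X'_+\preceq X_+\preceq(1+3\delta)X'_+.$$
So the new eigenvalues are at least $\frac{11}{16}(1-3\delta)$, and the right hand side of (18) increases by at most $7\delta\sqrt n$. This restores (19).

Each of the $J+1$ projections, together with the matrix functions that precede it, requires $O(\log n)$ products, inversions and Cholesky factorizations of order $n$. It also requires one evaluation each of $\mathbf A$ and $\mathbf A^*$, and one Newton system.
□

### 5.1. The widest neighborhood

We now take $\beta=\sqrt n$ and solve the Newton systems by Lemma 4.5. Besides the bound $n^{9/4+o(1)}$ for square products [19], we use the fact that an $n^2\times n$ matrix can be multiplied by an $n\times n$ matrix in $n^{25/8+o(1)}$ operations [1, 25]. The following is our main result.

**Theorem 5.2.** *Let the constraints be linearly independent,and let a well-centered pair be given. With probability one, Algorithm 1 with $\beta=\sqrt n$ computes a strictly feasible pair with duality gap at most $\epsilon$ within the following numbers of operations.*

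1. *If $m\ge n$, then $\tilde O\big(m(\tau+n^\omega)\Lambda\big)$ operations suffice.*
2. *For every $m$, with $\bar m=\max(m,n^{9/8})$, a total of $\bar m(\tau+n^{17/8})\,n^{o(1)}\Lambda$ operations suffices.*

*In particular, if $\tau=O(n^2)$, then $n^{33/8+o(1)}\Lambda$ operations suffice for every $m$.*

**Proof:**
There are $O(\Lambda)$ main iterations. Each needs one preparation and $O(n\log n)$ solves in the sense of Lemma 4.5. By Lemma 5.1, its other work is $\tilde O(n(\tau+n^\omega))$, which is within both claimed bounds. By (1), a product of $H$ with a vector costs $O(\tau+n^\omega)$.

For part 1, take $s=n$, so that $m'=O(m)$ and $\ell=O(m/n)$. Since $m\le n^2$ and $s^{\omega-1}\le n^2$, the preparation costs $\tilde O(m(\tau+n^\omega))$. One solve costs
$$\tilde O\Big(\frac mn(\tau+n^\omega)+nm\Big).$$
Multiplying this by $O(n\log n)$ proves the claim.

For part 2, take $s=\lceil n^{9/8}\rceil$. Then $m'=O(\bar m)$ and $\ell=O(\bar mn^{-9/8})=O(s)$. In the preparation, we split every $m'\times s$ matrix into $O(s/n)$ groups of at most $n$ columns. Applying (1) to a group requires $O(n\tau)$ operations and a bounded number of products of $n$ matrices with a common factor, such as $D$. Up to transposition, each of these is a product of an $n^2\times n$ matrix with an $n\times n$ matrix. There are $O(\bar m/n)$ groups in all, and their total cost is
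$$O(\bar m\tau)+\bar m\,n^{17/8+o(1)}.$$
The rest of the preparation costs $\tilde O(\bar mn^2)$.

One solve costs
$$\big(\bar mn^{-9/8}(\tau+n^{9/4})+\bar mn^{9/8}\big)n^{o(1)}=\bar m\big(\tau n^{-9/8}+n^{9/8}\big)n^{o(1)}.\tag{20}$$
Multiplying this by $O(n\log n)$ completes the proof.
□

For $m=\Theta(n^2)$ and $\tau=O(n^2)$, part 1 gives the exponent $2+\omega$. This is smaller than $2\omega$ for every $\omega>2$. The gain over dense inversion therefore does not depend on the recent bounds for matrix multiplication.

### 5.2. Intermediate neighborhoods

For smaller $m$ and very sparse data, it is cheaper to form $H$ during the preparation. The solves then dominate the cost, and a narrower neighborhood restores the balance.

**Theorem 5.3.** *In the setting of Theorem 5.2, suppose that $A_1,\dots,A_m$ have $O(m)$ nonzeros in total and that $n^{9/8}\le m\le n^{17/10}$. For a suitable $\beta$, Algorithm 1 reaches duality gap $\epsilon$, with probability one, in*
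$$m^{13/8}n^{17/16+o(1)}\Lambda$$
*operations.*

**Proof:**
Take $s=\lceil n^{9/8}\rceil$ again. The entry $H_{ij}=\operatorname{tr}(A_iDA_jD)$ is a sum over pairs of nonzeros of $A_i$ and $A_j$. Hence $H$ can be formed in $O(m^2)$ operations.

We compute the blocks $\hat H^pG$ by doubling, as in [13]. From $\hat H^p$ and the first $p$ blocks, two products of order $O(m)$ give $\hat H^{2p}$ and the next $p$ blocks. The preparation thus costs $m^{9/4}n^{o(1)}$.

By (20) and Lemma 5.1, one projection, including the matrix functions, costs $mn^{9/8+o(1)}$. Theorem 5.1 now bounds the total by
$$\frac{\sqrt n}\beta\big(m^{9/4}+\beta^2mn^{9/8}\big)n^{o(1)}\Lambda.$$
Choose $\beta^2=m^{5/4}n^{-9/8}$. This lies in $[1,n]$ for the stated range of $m$, and it gives the claim.
□

Throughout this range the bound is smaller than the term $\sqrt n\,m^{9/4}$ in [12], and smaller than the bounds of [16, 22] quoted in Section 1. At $m=n^{17/10}$ it meets the bound of Theorem 5.2.

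### 5.3. Starting points and applications

When no well-centered pair is known, we can use an embedding of the kind found in [4, 12]. It preserves sparsity.

**Corollary 5.1.** *Let the constraints be linearly independent and let $\|C\|_F\le1$. Suppose that (P) has an optimal solution $X^*$ with $\operatorname{tr}X^*\le\rho$, where $\rho>0$ is given. For $0<\epsilon<1$, one can compute $X\succeq0$ with*
$$C\bullet X\le C\bullet X^*+\epsilon\rho,\qquad\|\mathbf AX-b\|\le\epsilon\|b-\rho\mathbf AI\|$$
*within the bounds of Theorem 5.2, with $\Lambda$ replaced by $\log(2n/\epsilon)$.*

**Proof:**
Let $\delta=\epsilon/(n+3)$. Consider a positive semidefinite variable of order $n+2$, with leading block $Y$ and last two diagonal entries $u$ and $w$. We minimize $\delta\,C\bullet Y+w$ subject to
$$\mathbf AY+w(b/\rho-\mathbf AI)=b/\rho,\qquad\operatorname{tr}Y+u=n+1.$$
These constraints are linearly independent, and $\tau$ grows by only $O(m+n)$.

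The identity matrix is feasible. With multiplier $-1$ for the last constraint and zero for the others, the dual slack is $\operatorname{diag}(I+\delta C,1,1)$. This pair is well-centered with parameter one. We run Algorithm 1 until the gap is at most $\delta^2$.

There is a feasible point with leading block $X^*/\rho$ and $w=0$. Hence the output satisfies
$$\delta\,C\bullet Y+w\le\delta\,C\bullet X^*/\rho+\delta^2.$$
Since $w\ge0$, we get $C\bullet Y\le C\bullet X^*/\rho+\delta$. Since $|C\bullet Y|\le n+1$ and $|C\bullet X^*|\le\rho$, we also get $w\le(n+3)\delta=\epsilon$. The matrix $X=\rho Y$ has the required properties.
□

In the next two applications, no starting point or conditioning assumption has to be supplied.

**Corollary 5.2.** *Let $0<\epsilon<1$. The Lovász theta function of any graph on $n$ vertices can be computed to additive accuracy $\epsilon$, with feasible primal and dual solutions, in $n^{33/8+o(1)}\log(2/\epsilon)$ operations.*

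**Proof:**
Let $e$ be the vector of ones. The theta function is the maximum of $ee^{\mathrm T}\bullet X$ over all $X\succeq0$ with $\operatorname{tr}X=1$ and $X_{ij}=0$ for every edge $ij$. These constraints are independent and have $O(n^2)$ nonzeros.

The pair $X=I/n$, $Z=2nI-ee^{\mathrm T}$ is strictly feasible. One eigenvalue of $XZ$ equals $1$ and the others equal $2$. So the pair is well-centered with parameter $\sqrt2$, and Theorem 5.2 applies.
□

**Corollary 5.3.** *Fix $d\ge1$ and let $0<\epsilon<1$. Let $f$ be a nonconstant multilinear polynomial of degree at most $2d$ in $\nu$ variables, and let $b$ be its vector of nonconstant coefficients. The degree $2d$ sum-of-squares bound for the maximum of $f$ over $\{-1,1\}^\nu$ can be computed to additive accuracy $\epsilon\|b\|$ in $\nu^{33d/8+o(1)}\log(2/\epsilon)$ operations.*

**Proof:**
Index the matrices by the subsets of $\{1,\dots,\nu\}$ of size at most $d$, so that $n=\Theta(\nu^d)$. For every nonempty set $S$ of size at most $2d$, let $A_S$ have entry $-1$ at the index pairs whose symmetric difference is $S$, and zeros elsewhere. Up to the constant term of $f$, the relaxation is (D) with $C=I$.

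The matrices $A_S$ are nonzero, have disjoint supports and vanish on the diagonal. In particular they are independent, and $\tau\le n^2$. The matrix
$$X_b=\sum_Sb_SA_S/\|A_S\|_F^2$$
satisfies $\mathbf AX_b=b$ and $\|X_b\|_F\le\|b\|$. Hence $X=X_b+2\|b\|I$, $Z=I$ is a well-centered pair with $\lambda^2=2\|b\|$ and gap $2n\|b\|$. Apply Theorem 5.2.
□

For comparison, the algorithms of [10, 22] give $\nu^{9d/2}$ for this relaxation.

Theorem 5.2 also covers some dense data. Suppose that the dual variable is a symmetric matrix $P$, which enters through a bounded number of terms $MPN^{\mathrm T}+NPM^{\mathrm T}$ with fixed $M$ and $N$. This is the form of the Lyapunov inequalities in control theory. We may then take $\tau=O(n^2)$. Given independent constraints and a well-centered start, the bound $n^{33/8+o(1)}\Lambda$ holds again.

## 6. Concluding remarks

The freedom to choose targets in the v-space makes the number of Newton matrices independent of the dimension. This lets an expensive but implicit inverse serve many right hand sides. As a result, sparse semidefinite programs with sufficiently many constraints can be solved in fewer operations than the fastest known inversion of one dense matrix of order $m$.

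Two questions remain. First, our bounds count exact arithmetic. Krylov matrices are badly conditioned, and the known finite precision analyses [7, 20] use word lengths that grow with the number of blocks $\ell$. We have not shown that the improvement survives in the bit model.

Second, a sparse linear system with $N$ unknowns is a special case of (P) with $n=O(\sqrt N)$, as one sees by placing the unknowns in an off-diagonal block. Conjugate gradients solve such a system, if it has $O(N)$ nonzeros, in $O(N^2)$ operations. Theorem 5.2 comes within a factor $N^{1/16+o(1)}$ of this, and its first part would close the gap if the exponent of matrix multiplication were two. We do not know how to close it unconditionally.
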